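# A square-root barrier for non-negative least squares on well-conditioned designs: sup-norm bias for arbitrarily strong signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slawski and Hein proposed non-negative least squares (NNLS) with thresholding for support recovery, and argued that its sup-norm error can be of order $\sigma\sqrt{\log(p)/n}$. We show that on well-conditioned designs no such guarantee covers all supports of size $s\gg\sqrt n$. Assume Gaussian noise and $p\ge\max\{2n,s^{1+\alpha}\}$. Take any self-regularizing design whose sparse eigenvalues of order $s\log^3p$ lie between two arbitrary positive constants once the separating direction is projected out. Then on some support of size at most $s$ the error is at least of order $\sigma s\sqrt{\log p}/n$, however large the coefficients are. Thresholding fails for some target at that signal level, although exhaustive search succeeds far below it. This disproves Theorem 4 of Slawski and Hein. For $s\le n^{1-\alpha}$ and $p$ polynomial in $n$, a binary design attains the lower bound. If also $s\ge n^{1/2+\alpha}$, we find the exact leading constants for designs with i.i.d. non-negative sub-Gaussian entries.

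## 1. Introduction

We observe
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X\in\mathbb R^{n\times p}$ is known and $\beta^*\succeq0$ has a support $S$ of size at most $s$. An NNLS estimator is any solution $\hat\beta$ of
$$\min_{\beta\succeq0}\|y-X\beta\|_2^2 .$$
Slawski and Hein [13] call $X$ *self-regularizing* if a hyperplane separates its normalized columns from the origin with constant margin. Under this property and a restricted eigenvalue condition, they show that NNLS has the $\ell_2$-rate $\sigma\sqrt{s\log(p)/n}$ of the lasso. Related $\ell_1$- and $\ell_2$-bounds are given in [6, 10, 12].

Support recovery by thresholding depends on the sup-norm error, for which [13] gives two bounds. Both concern a deterministic design and an arbitrary support with large coefficients. Theorem 3 there exceeds $\sigma\sqrt{\log(p)/n}$ by a factor of order at least $s$ on the main examples. Theorem 4 removes that factor whenever the columns selected by NNLS are well conditioned.

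We determine how much of the dependence on $s$ can really be removed. For a large class of well-conditioned designs and $s\gg\sqrt n$, a factor $s/\sqrt n$ must remain. NNLS shrinks the coefficients on $S$, and on each design in the class there is a support for which these errors add up in one coordinate. Hence thresholded NNLS needs $n\gtrsim s^2$ on these designs to recover every support at the level $\sigma\sqrt{\log(p)/n}$.

*Outline and contributions.* Section 2 states the lower bound, relates it to earlier work and describes its proof. Section 3 gives an upper bound in terms of coherence. Section 4 treats polynomial ranges of $s$ and $p$. It shows that the lower bound is attained and computes sharp constants for the random designs of [13]. Proofs are in the appendix.

*Notation.* The $j$-th column of $X$ is $X_j$, and $\beta_{\min}$ is the smallest non-zero entry of $\beta^*$. The vector $\mathbf 1_J$ is the indicator of $J$. Statements are asymptotic along sequences of problems with $n,p\to\infty$. Positive constants $c,C$ may change between occurrences and depend only on the parameters declared fixed. We put $\lambda=\sqrt{\log p}$. *With high probability* means with probability $1-o(1)$ over the noise. We say that *thresholding succeeds* if $\min_{j\in S}\hat\beta_j>\max_{j\notin S}\hat\beta_j$. If it fails, no threshold recovers $S$, not even one chosen with knowledge of $S$.

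## 2. Sup-norm error: a lower bound for well-conditioned self-regularizing designs

### 2.1 The condition on the design

**Condition R.** For a fixed $L\ge1$, there is a unit vector $w\in\mathbb R^n$ such that $h=X^\top w/\sqrt n$ and $\Pi=I-ww^\top$ satisfy:

1. $1/L\le h_j\le L$ for all $j$.
2. $\|v\|_2^2/L\le\|\Pi Xv\|_2^2/n\le L\|v\|_2^2$ whenever $v$ has at most $N=\lceil s\log^3p\rceil$ non-zero entries.

Part 1 is the self-regularizing property. Part 2 is the sparse Riesz condition of Zhang and Huang [16], imposed on the projected design that appears in [13, Proposition 1]. The constant $L$ need not be close to one, and nothing is assumed about coherence. The random designs of [13] satisfy Condition R when $n\ge Cs\log^4p$.

### 2.2 The lower bound

**Theorem 1.** *Fix $L\ge 1$ and $\alpha>0$. Suppose that $X$ satisfies Condition R, that $s/\sqrt n\to\infty$, and that $p\ge\max\{2n,s^{1+\alpha}\}$. There is $c=c(L,\alpha)>0$ such that the following hold with*
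$$b_*=c\,\sigma\,\frac{s\sqrt{\log p}}{n}.$$

*(a) There is a non-empty set $S$ with $|S|\le s$ such that, with high probability,*
$$\|\hat\beta-\beta^*\|_\infty\ge b_*$$
*for every $\beta^*\succeq0$ with support $S$ and $\beta_{\min}\ge b_*$.*

*(b) There is an $s$-sparse $\beta^*\succeq0$ with $\beta_{\min}\ge b_*$ for which thresholding fails with high probability.*

The support in (a) and the target in (b) depend on $X$ but not on the noise.

**Comparison with exhaustive search.** The barrier is a property of NNLS. Suppose $|S|$ is known, and select the set $T$ of that size with the least residual sum of squares. Let $P_T$ project onto the span of the columns in $T$. If $|T\setminus S|=r\geq1$, the residual sum of squares of $T$ exceeds that of $S$ by
$$\|(P_{S\cup T}-P_T)y\|_2^2-\|(P_{S\cup T}-P_S)\varepsilon\|_2^2 .$$
Both projections have rank $r$, and the signal in the first has norm at least $\beta_{\min}\sqrt{nr/L}$. A union bound over at most $p^{2r}$ sets bounds the noise in both by $C\sigma\sqrt{r\log p}$. So exhaustive search recovers $S$ with high probability once $\beta_{\min}\ge C\sigma\sqrt{\log(p)/n}$, which is $o(b_*)$.

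**Consequence for Theorem 4 of [13].** Let $\hat F$ be the support of $\hat\beta$, and let $\phi_{\min}(\hat F)$ be the least eigenvalue of $X_{\hat F}^\top X_{\hat F}/n$. That theorem asserts
$$\|\hat\beta-\beta^*\|_\infty\le\frac{(1+M)\sigma}{\sqrt{\phi_{\min}(\hat F)}}\sqrt{\frac{2\log p}{n}}\tag{1}$$
with probability at least $1-6p^{-M^2}$. It assumes columns of norm $\sqrt n$ in general linear position, a sufficiently large $\beta_{\min}$, and, for Gaussian noise,
$$32(1+M)^2\log p\le\tau^2(S)\,(n-|S|).\tag{2}$$
Here $\tau^2(S)$ is the minimum of $\|Xv\|_2^2/n$ over all $v$ with $v_{S^c}\succeq0$ and $\|v_{S^c}\|_1=1$.

**Corollary 1.** *Under the assumptions of Theorem 1, fix $M>0$ and take $S$ and $\beta^*$ as in part (a). Then (2) holds for large $n$, but (1) fails with high probability.*

For example, take i.i.d. uniform entries on $[0,1]$ and normalize the columns, with $p=2n$ and $s=\lfloor n^{2/3}\rfloor$. All the hypotheses behind (1) are then met. The proof in [13] applies a tail bound for fixed linear forms to $(X_{\hat F}^\top X_{\hat F})^{-1}X_{\hat F}^\top\varepsilon$, although $\hat F$ depends on $\varepsilon$. Corollary 1 shows that this step cannot be repaired.

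**Relation to earlier work.** The closest lower bound we know is due to Chen, Li, Tian and Zhu [3]. For Gaussian designs, they show that optimal sup-norm recovery needs $n\gtrsim s^2$ when the signal *and the noise* may both depend on the design. Their bound covers all algorithms. Theorem 1 concerns one estimator, but it uses independent Gaussian noise, allows arbitrarily strong signals, and holds for every design in a deterministic class.

Bellec [1] bounds the large-signal bias of the lasso from below in prediction loss. Cai and Guo [2] obtain the rate $s\log(p)/n$ for confidence intervals under an unknown design covariance. Javanmard and Montanari [5] observe that the usual bound on the bias of the debiased lasso is accurate only if the errors align with a row of the Gram matrix. They rule this out for Gaussian designs and a target fixed in advance. We prove that for NNLS such an alignment occurs on some support of every design covered by Theorem 1.

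**Scope.** Theorem 1 concerns the worst support and makes no claim about a random one. Its proof uses the upper bound in part 2 of Condition R. We do not know whether that bound can be dropped. The ill-conditioned deconvolution designs of [13] are not covered.

### 2.3 Steps of the analysis

This subsection works under the assumptions of Theorem 1. Condition R forces $N\le n$, so
$$n\ge N\ge s\lambda^6,\qquad s\ge n/s\ge\lambda^6.\tag{3}$$

**Normalization.** NNLS is equivariant under positive rescaling of columns. Put
$$A_j=\frac{X_j}{\sqrt n\,h_j}=w+Y_j,\qquad\theta_j=\frac{\sqrt n\,h_j\beta_j}{\sigma},\qquad g=\frac\varepsilon\sigma .$$
Then $y/\sigma=A\theta^*+g$ and $Y_j\perp w$. The sparse eigenvalues of $G=Y^\top Y$ of order $N$ lie in $[L^{-3},L^3]$. Write $g_0=w^\top g$ and $z=Y^\top g$.

**The strong-signal problem.** When the coefficients on $S$ are large, their sign constraints are inactive. The error $\hat\theta-\theta^*$ then solves
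$$\min\{\|g-A\delta\|_2^2:\ \delta_{S^c}\succeq0\}.\tag{4}$$
Let $\delta=\delta(S)$ be a solution, selected as in Appendix A. Define
$$t=\mathbf 1^\top\delta-g_0,\qquad f=A^\top(A\delta-g)=t\mathbf 1+G\delta-z.$$
The optimality conditions are
$$f\succeq0,\qquad f_S=0,\qquad f_j\delta_j=0\ \text{ for all }j.\tag{5}$$
The scalar $t$ acts as a threshold chosen by the data. A bar denotes expectation over $g$, so $\bar t=\mathbf 1^\top\bar\delta$ and $\bar f=A^\top A\bar\delta=\bar t\mathbf 1+G\bar\delta$.

We separate the columns that may be selected often from the others:
$$D(S)=\{j:\bar f_j\le\bar t/2\},\qquad\nu_j(S)=\bar\delta_j\,1\{j\notin D(S)\},\qquad m(S)=\|\nu(S)\|_1 .$$
Thus $\nu(S)$ is the mean of the false positives caused by noise.

**Lemma 1.** *Uniformly over $|S|\le s$, with $k=\max\{|S|,1\}$:*

*(a) $\mathbf E\|\delta\|_2^2+\mathbf E\|A\delta\|_2^2\le C\lambda^2k$, $\ \mathbf E\|\delta\|_1^2\le C\lambda^2k^2$, and $c\lambda\le\bar t\le C\lambda$.*

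*(b) $S\subseteq D(S)$, $\ |D(S)|\le Cs$, and $\mathbf P(f_j=0)\le p^{-c}$ for $j\notin D(S)$.*

*(c) $c\lambda|S|-Cs\le m(S)\le C\lambda k$ and $\|Y\nu(S)\|_2=o(\sqrt s)$.*

The false positives carry enough mass to cancel the bias we are looking for. The next lemma shows that they cannot adapt to $S$ in order to do so, because they depend on $S$ essentially only through $\bar t(S)$.

**Lemma 2.** *Let $S$ and $S'$ have sizes in $[s/\lambda,s]$.*

*(a) If $m(S)-m(S')\ge\eta\lambda s$ for a fixed $\eta>0$, then $\bar t(S)<\bar t(S')$ for large $n$.*

*(b) If $\bar t(S)-\bar t(S')=o(1/\lambda)$, then $\|\nu(S)-\nu(S')\|_1=o(\lambda s)$.*

To find a bad support, we regress one column on the others by the lasso, as in the nodewise regression of [11]. The positive and the negative coefficients give two candidate supports. For these, the optimality conditions determine the sign of each main term in the bias, whatever the value of $L$. We move along the lasso path until Lemma 2 identifies the false positives. A rank argument in the spirit of Welch [15] keeps the lasso penalty above $c/\sqrt n$. This gives the following.

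**Lemma 3.** $\displaystyle b:=\max_{|S|\le s}\ \max_j\ \mathbf E|\delta_j(S)|\ \ge\ c\,\lambda s/\sqrt n$.

## 3. An upper bound in terms of coherence

Let $\chi=\max_{j\ne k}|X_j^\top\Pi X_k|/n$ be the coherence of the projected design.

**Proposition 1.** *Under Condition R, with high probability every $s$-sparse $\beta^*\succeq0$ satisfies*
$$\|\hat\beta-\beta^*\|_\infty\le C\sigma(1+s\chi)\sqrt{\log(p)/n}.$$

The proof adapts the argument of Lounici [7] for the lasso, with one extra step to bound the implicit threshold. No lower bound on $\beta_{\min}$ is needed.

## 4. Sharpness for selected designs

### 4.1 Binary designs from codes

**Theorem 2.** *Fix $\alpha\in(0,1/2)$. Let $\sqrt n\le s\le n^{1-\alpha}$ and $2n\le p\le n^{1/\alpha}$. For large $n$, some multiple $X$ of a $0/1$ matrix has columns of norm $\sqrt n$, satisfies Condition R with $L=3$, and has $\chi\le C/\sqrt n$. On this design, with high probability,*
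$$\|\hat\beta-\beta^*\|_\infty\le C\sigma s\sqrt{\log p}/n$$
*for every $s$-sparse $\beta^*\succeq0$. Thresholding succeeds whenever $\beta_{\min}$ exceeds twice this bound.*

In this range, with $s\gg\sqrt n$, Theorems 1 and 2 match up to constants. They determine both the worst-case error and the signal level needed for recovery on the best design satisfying Condition R, for any fixed $L\geq3$. The $\ell_2$-bound of [13], read as a sup-norm bound, can thus be improved by a factor of order $\sqrt{n/s}$ and no more.

### 4.2 Non-negative random designs

Let $X$ have i.i.d. entries from a fixed non-negative sub-Gaussian law with second moment $1$ and mean $\sqrt\rho$, where $0<\rho<1$. This is the ensemble $\mathrm{Ens}_+$ of [13]. Put
$$b_n=\frac{2\sigma s\log(p/s)}{n\sqrt{1-\rho}} .$$

**Theorem 3.** *Fix $\alpha,\eta\in(0,1/4)$. Let $n^{1/2+\alpha}\le s\le n^{1-\alpha}$ and $2n\le p\le n^{1/\alpha}$. With probability tending to one, $X$ has the properties below. Each conclusion holds with high probability over the noise, with the $o(1)$ uniform in $\beta^*$.*

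*(a) Every $s$-sparse $\beta^*\succeq0$ has $\|\hat\beta-\beta^*\|_\infty\le(1+\eta)b_n$. There is a support of size $s$ on which every $\beta^*\succeq0$ with $\beta_{\min}\ge b_n$ has $\|\hat\beta-\beta^*\|_\infty\ge(1-\eta)b_n$.*

*(b) Thresholding succeeds for every $s$-sparse $\beta^*\succeq0$ with $\beta_{\min}\ge(1+\eta)\sqrt2\,b_n$. It fails for some $s$-sparse $\beta^*\succeq0$ with $\beta_{\min}=(1-\eta)\sqrt2\,b_n$.*

Random designs therefore lose a factor of order $\sqrt{\log p}$ against the design of Theorem 2. The factor $\sqrt2$ arises because the worst support lowers a true coefficient and raises a false one at the same time.

## Appendix A. Standard facts

**Gaussian inequalities** (see [14]). If $U$ is an $\ell$-Lipschitz function of $g$, then $\operatorname{Var}U\le\ell^2$ and $\mathbf P(|U-\bar U|\ge x)\le2e^{-x^2/2\ell^2}$. Splitting at $x=4\ell\lambda$ gives, for every event $E$,
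$$\mathbf E[(U-\bar U)^2\,1_E]\le C\ell^2\big(\lambda^2\mathbf P(E)+p^{-2}\big).\tag{6}$$
If $r$ centered jointly Gaussian variables satisfy $\mathbf E(z_j-z_k)^2\ge2a^2$ for $j\ne k$, the Sudakov–Fernique inequality gives
$$\mathbf E\max_jz_j\ge(1-o(1))\,a\sqrt{2\log r}\qquad(r\to\infty).\tag{7}$$
The variable $\Lambda=\|A^\top g\|_\infty$ satisfies $\mathbf P(\Lambda\ge x)\le2pe^{-cx^2}$ and $\mathbf E\Lambda^2\le C\lambda^2$.

**Consequences of Condition R.** Sort the entries of $v$ by magnitude and cut them into blocks of size $N$. The $\ell_2$-norms of all blocks after the first sum to at most $\|v\|_1/\sqrt N$. Therefore
$$c\|v\|_2-C\|v\|_1/\sqrt N\le\|Yv\|_2\le C\|v\|_2+C\|v\|_1/\sqrt N.\tag{8}$$
Suppose $v$ has at most $k$ negative entries, where $1\le k\le c_0N$ and $c_0$ is a small constant. Then $\|v\|_1\le\mathbf 1^\top v+2\sqrt k\|v\|_2$. Since $\|Av\|_2^2=(\mathbf 1^\top v)^2+\|Yv\|_2^2$, (8) gives
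$$\|v\|_2\le C\|Av\|_2,\qquad\|v\|_1\le C\sqrt k\,\|Av\|_2.\tag{9}$$
For any $u\in\mathbb R^n$, the $N$ largest of the numbers $\langle Y_j,u\rangle^2$ sum to at most $C\|u\|_2^2$. Each of the others is thus at most $C\|u\|_2^2/N$. For weights $q\succeq0$ it follows that
$$\sum_jq_j\langle Y_j,u\rangle^2\le C\big(\|q\|_\infty+\|q\|_1/N\big)\|u\|_2^2.\tag{10}$$

Let $d$ be a solution of (4), or the error $\hat\theta-\theta^*$ for a target with support $S$. Put $k=\max\{|S|,1\}$. Comparison with $d=0$ gives $\|Ad\|_2^2\le2\Lambda\|d\|_1$. By (9),
$$\|Ad\|_2+\|d\|_2\le C\sqrt k\,\Lambda,\qquad\|d\|_1\le Ck\Lambda.\tag{11}$$

**Projection onto a cone.** The vector $A\delta(S)$ is the projection of $g$ onto the polyhedral cone $\{Av:v_{S^c}\succeq0\}$. Hence $A\delta$, $Y\delta$ and $A\delta-g$ are $1$-Lipschitz in $g$.

Consider the face that contains $A\delta$ in its relative interior. By Carathéodory's theorem, we can choose $\delta$ and a set $F\supseteq S\cup\operatorname{supp}\delta$ so that $(A_j)_{j\in F}$ is a basis of the span of that face. We take the first such $F$ in a fixed order. The residual is orthogonal to the face, so $f_F=0$.

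For any polyhedral cone, the squared norm of the projection of $g$ is a mixture of $\chi^2_r$ laws. The weight of $\chi_r^2$ is the probability that the face has dimension $r$; see [9]. Together with (11) and (3), this gives
$$\mathbf E|F|=\mathbf E\|A\delta\|_2^2\le C\lambda^2s,\qquad\mathbf P(|F|>c_0N)\le2\,\mathbf P(\|A\delta\|_2^2\ge c_0N/2)\le p^{-10}.\tag{12}$$

## Appendix B. Proof of Lemma 1

*Part (a).* The moment bounds follow from (11).

Choose $N$ disjoint groups of $\lfloor p/N\rfloor$ indices, and let $J$ consist of a maximizer of $z_j$ from each group. Averaging $f_j\ge0$ over $J$ gives
$$t\ge\frac1N\sum_{j\in J}z_j-\frac{C\|Y\delta\|_2}{\sqrt N}.$$
The last term has mean $o(1)$. Since $p\ge s^{1+\alpha}$, we have $\log(p/N)\ge c\lambda^2$. So (7) yields $\bar t\ge c\lambda$.

If $S=\emptyset$, then $\bar t\le\mathbf E\|\delta\|_1\le C\lambda$. Otherwise, averaging $f_j=0$ over $S$ gives
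$$t=-|S|^{-1}\langle Y\mathbf 1_S,\,A\delta-g\rangle.\tag{13}$$
Thus $\bar t\le C\|Y\bar\delta\|_2/\sqrt{|S|}\le C\lambda$. With the lower bound on $\bar t$, this also shows
$$\|A\bar\delta\|_2^2\ge c\lambda^2|S|.\tag{14}$$

*Part (b).* We have $S\subseteq D(S)$ because $\bar f_S=0$. Every $j\in D(S)$ has $|\langle Y_j,Y\bar\delta\rangle|\ge\bar t/2$. Any $N$ such squares sum to at most $C\lambda^2s$. Hence $\min\{|D(S)|,N\}\le Cs$, which gives $|D(S)|\le Cs$. For $j\notin D(S)$, the variable $f_j$ is $C$-Lipschitz and has mean at least $c\lambda$. Concentration gives the claim.

*Part (c).* The upper bound on $m(S)$ follows from (a). By Cauchy–Schwarz, $\nu_j^2\le\mathbf P(f_j=0)\,\mathbf E\delta_j^2$, so
$$\|\nu\|_2^2\le Cp^{-c}\lambda^2s.\tag{15}$$
Now (8) and (3) give $\|Y\nu\|_2=o(\sqrt s)$. Since $f_j\delta_j=0$,
$$\sum_{j\in D(S)}\bar\delta_j\bar f_j=\sum_{j\in D(S)}\mathbf E[\delta_j(\bar f_j-f_j)]\le\big(\mathbf E\|\delta\|_2^2\big)^{1/2}\big(C|D(S)|\big)^{1/2}\le C\lambda s.$$
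Consequently
$$\|A\bar\delta\|_2^2=\bar\delta^\top\bar f\le C\lambda s+\bar t\,m(S)+\langle Y\nu,Y\bar\delta\rangle\le C\lambda s+C\lambda\,m(S).$$
Comparison with (14) finishes the proof. ∎

## Appendix C. Proof of Lemma 2

Solve (4) for $S$ and $S'$ with the same $g$, and mark quantities belonging to $S'$ by a prime. Put
$$D=D(S)\cup D(S'),\qquad H=(F\cup F')\setminus D,\qquad u=t-t'.$$
Let $v$ equal $\delta-\delta'$ outside $D$ and vanish on $D$. It is supported on $H$. Let $P$ project onto the span of $(Y_j)_{j\in D}$, and let $P^\perp=I-P$. Then
$$f-f'=\bar u\mathbf 1+Y^\top P^\perp Yv+\zeta,\tag{16}$$
where $\zeta=\xi+(u-\bar u)\mathbf 1$ and $\xi=Y^\top PY(\delta-\delta')$.

**Step 1: $\mathbf E\|\zeta_H\|_2^2=o(s)$.** Let $q_j=\mathbf P(j\in H)$. Lemma 1(b) and (12) give $\|q\|_\infty\le2p^{-c}$ and $\|q\|_1\le C\lambda^2s$. By (10) and (3),
$$\sum_jq_j\langle Y_j,x\rangle^2\le C\lambda^{-4}\|x\|_2^2\qquad\text{for every }x\in\mathbb R^n.$$
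Taking $x=PY(\bar\delta-\bar\delta')$ gives $\sum_jq_j\bar\xi_j^2\le Cs/\lambda^2$. Summing instead over an orthonormal basis of the range of $P$ gives $\sum_jq_j\|PY_j\|_2^2\le Cs/\lambda^4$.

The variable $\xi_j$ is $2\|PY_j\|_2$-Lipschitz. By (6),
$$\sum_j\mathbf E[(\xi_j-\bar\xi_j)^2\,1\{j\in H\}]\le Cs/\lambda^2+C/p.$$
By (13), $u$ is $C\sqrt{\lambda/s}$-Lipschitz. So (6) also gives $\mathbf E[(u-\bar u)^2|H|]\le C\lambda^5$. By (3), all three contributions are $o(s)$.

**Step 2: monotonicity.** For $j\notin D$, both $\delta_j$ and $\delta_j'$ are non-negative. By (5),
$$v_j(f_j-f_j')=-\delta_jf_j'-\delta_j'f_j\le0.$$
Multiplying (16) by $v$ therefore gives
$$\|P^\perp Yv\|_2^2\le-\bar u\,\mathbf 1^\top v+\|v\|_2\|\zeta_H\|_2.$$
Since $|D|\le N/2$, the columns $(P^\perp Y_j)_{j\notin D}$ have sparse eigenvalues of order $\lfloor N/2\rfloor$ in $[L^{-3},L^3]$. So (8) applies to them. Also $\mathbf E\|v\|_1^2/N=o(s)$. Hence
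$$\mathbf E\|v\|_2^2\le C\,\mathbf E\|P^\perp Yv\|_2^2+o(s).$$
With Step 1, these two inequalities yield $\mathbf E\|v\|_2^2\le-C_1\bar u\,\mathbf 1^\top\bar v+o(s)$ for a constant $C_1>0$. Since $\|\bar v\|_1^2\le\mathbf E|H|\cdot\mathbf E\|v\|_2^2$, there is a constant $C_2>0$ with
$$\|\bar v\|_1^2\le-C_2\lambda^2s\,\bar u\,\mathbf 1^\top\bar v+o(\lambda^2s^2).\tag{17}$$

**Step 3: conclusion.** By (15) and $|D|\le Cs$, the vectors $\bar v$ and $\nu(S)-\nu(S')$ differ by $o(s)$ in $\ell_1$-norm. In case (a), $\mathbf 1^\top\bar v\ge\eta\lambda s/2$, and (17) forces $\bar u<0$. In case (b), $|\mathbf 1^\top\bar v|\le C\lambda s$, so the right side of (17) is $o(\lambda^2s^2)$. ∎

## Appendix D. Proof of Lemma 3

We may assume $b\le\lambda s/\sqrt n$, since otherwise there is nothing to prove.

**Step 1: adding one index.** Let $|S|<s$, $j\notin S$ and $S'=S\cup\{j\}$. By (5),
$$\|A(\delta'-\delta)\|_2^2=(\delta'-\delta)^\top(f'-f)\le|\delta_j'|\,f_j.$$
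Also $f_j=f_j-f_j'\le C\|A(\delta'-\delta)\|_2$. Thus both $\|A(\delta'-\delta)\|_2$ and $f_j$ are at most $C|\delta_j'|$. Formula (13) holds for $t'$ as well, with the same averaging set $S$. Using (3), we obtain
$$0\le\bar f_j(S)\le Cb,\qquad|\bar t(S')-\bar t(S)|\le\frac{Cb}{\sqrt{|S|}}\le C\lambda^{-3/2}\quad\text{if }|S|\ge s/\lambda.\tag{18}$$
The first bound needs no lower limit on $|S|$.

**Step 2: a reference support.** Fix any $S^\circ$ of size $\lfloor as\rfloor$, where $a>0$ is a small constant. Write $\nu^\circ,m^\circ,\bar t^\circ$ for its quantities. By Lemma 1(c), $m^\circ\ge c\lambda s$. If $a$ is small enough, Lemmas 1(c) and 2(a) give
$$\bar t(S)>\bar t^\circ\ \text{ if }|S|=\lceil s/\lambda\rceil,\qquad\bar t(S)<\bar t^\circ\ \text{ if }|S|=s-1.\tag{19}$$

Center the columns using the probability vector $\pi=\nu^\circ/m^\circ$:
$$Z_j=A_j-A\pi=Y_j-Y\pi.$$
By Lemma 1(c), $\|Y\pi\|_2=o(1/(\lambda\sqrt s))$. Hence $\|Z_j\|_2\le C$, and $\|Zv\|_2\ge c\|v\|_2$ for all $2s$-sparse $v$.

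The projection $Q$ onto the row space of $Z$ has trace at most $n$. Choose $i$ with $Q_{ii}\le n/p\le1/2$. The $i$-th column of $I-Q$ lies in the kernel of $Z$. It provides a representation
$$Z_i=\sum_{j\ne i}a_jZ_j,\qquad\sum_{j\neq i}a_j^2=\frac{Q_{ii}}{1-Q_{ii}}\le\frac{2n}p,\qquad\sum_{j\ne i}|a_j|\le\sqrt{2n}.\tag{20}$$

**Step 3: the lasso path.** For $\mu>0$, let $\gamma=\gamma(\mu)$ minimize
$$\tfrac12\|Z_i-Z\gamma\|_2^2+\mu\|\gamma\|_1\qquad\text{subject to }\gamma_i=0.$$
Put $r=Z_i-Z\gamma$ and $\psi=Z^\top r$. The residual $r$ is unique and continuous in $\mu$, and $\|r\|_2\le\|Z_i\|_2$. Moreover,
$$|\psi_j|\le\mu\ \ (j\ne i),\qquad\psi_j=\mu\operatorname{sign}\gamma_j\ \ (\gamma_j\ne0),\qquad\pi^\top\psi=0.$$
For a sign $\varsigma\in\{+1,-1\}$, let $E_\varsigma(\mu)=\{j\ne i:\psi_j=\varsigma\mu\}$. These sets are empty for large $\mu$, and $E_\varsigma(\mu')\subseteq E_\varsigma(\mu)$ for $\mu'$ near $\mu$.

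Let $\mu_*$ be the supremum of the $\mu$ at which one of the two sets has at least $s-1$ elements, and put $\mu_*=0$ if there is no such $\mu$. For $\mu>\mu_*$, the columns in the two sets are linearly independent. So $\gamma(\mu)$ is unique and continuous, and $\|r\|_2\ge c$. By (20),
$$c^2\le\|r\|_2^2+\mu\|\gamma\|_1=\langle r,Z_i\rangle\le\mu\sqrt{2n}.$$
It follows that
$$\mu_*\ge c/\sqrt n.\tag{21}$$
Define $\gamma(\mu_*)$ as a limit of $\gamma(\mu)$ along a sequence decreasing to $\mu_*$. It is a minimizer at $\mu_*$. For $\mu\ge\mu_*$, set
$$\mathcal S_\varsigma(\mu)=\big\{S:\ \{j:\varsigma\gamma_j>0\}\subseteq S\subseteq E_\varsigma(\mu),\ |S|\le s-1\big\}.$$

Each of these families is non-empty and connected under adding or deleting one index. If $\mu>\mu_*$ and $\mu'$ is near $\mu$, then $\mathcal S_\varsigma(\mu')\subseteq\mathcal S_\varsigma(\mu)$. The same inclusion holds at $\mu=\mu_*$ far enough along the chosen sequence. Hence $\bigcup_{\mu\ge\mu_*}\mathcal S_\varsigma(\mu)$ is connected. It contains $\emptyset$, and for at least one sign $\varsigma_0$ it contains a set of size $s-1$.

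Join these two sets by a chain in the union. Keep the part of the chain that starts at its last set of size $\lceil s/\lambda\rceil$. By (18) and (19), some set $S_1$ on this part has $|\bar t(S_1)-\bar t^\circ|\le C\lambda^{-3/2}$. Lemma 2(b) gives
$$\|\nu(S_1)-\nu^\circ\|_1=o(\lambda s).\tag{22}$$
Fix $\mu\ge\mu_*$ with $S_1\in\mathcal S_{\varsigma_0}(\mu)$, and choose any $S_2\in\mathcal S_{-\varsigma_0}(\mu)$. Since $S_1\ne\emptyset$, we have $\mu\le C$.

**Step 4: an identity with signed terms.** For $|S|<s$, put
$$\omega(S)=\pi^\top\bar f=\bar t+\langle Y\pi,Y\bar\delta\rangle=\bar t+o(1).$$
Thus $c\lambda\le\omega(S)\le C\lambda$. We evaluate $\langle r,A\bar\delta\rangle$ in two ways. The definition of $r$ gives the left side below, and the relations $A=Z+A\pi\mathbf 1^\top$ and $r\perp w$ give the right side:
$$\bar f_i-\gamma^\top\bar f-\omega(S)(1-\mathbf 1^\top\gamma)=\psi^\top\bar\delta+\bar t\,\langle r,Y\pi\rangle.$$
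The last term is $o(1)$. Multiply by $\varsigma$ and use $\mathbf 1^\top\bar\delta=\bar t$:
$$\varsigma\,\omega(S)(1-\mathbf 1^\top\gamma)=\varsigma\bar f_i-\varsigma\gamma^\top\bar f+\sum_j(\mu-\varsigma\psi_j)\bar\delta_j-\mu\bar t+o(1).$$

Now let $S\in\mathcal S_\varsigma(\mu)$. The terms on the right behave as follows.

- We have $-\varsigma\gamma^\top\bar f\ge0$, because $\bar f\succeq0$ and $\bar f$ vanishes wherever $\varsigma\gamma_j>0$.
- The summands with $j\in S$ vanish, because $\varsigma\psi_j=\mu$ there.
- The summands with $j\notin S\cup\{i\}$ are non-negative.
- The summand with $j=i$ and the term $\bar f_i$ are $O(b)$, by the definition of $b$ and (18).
- The last two terms are $o(\mu\lambda s)$, by Lemma 1(a) and (21).

Therefore
$$\varsigma\,\omega(S)(1-\mathbf 1^\top\gamma)\ge\sum_{j\ne i}(\mu-\varsigma\psi_j)\nu_j(S)-Cb-o(\mu\lambda s).\tag{23}$$

For $S=S_1$, use (22), $\psi^\top\nu^\circ=0$ and $\nu_i^\circ\le b$. The sum in (23) is then at least $\mu m^\circ-Cb-o(\mu\lambda s)$. For $S=S_2$, the sum is non-negative. We obtain
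$$\varsigma_0\,\omega(S_1)(1-\mathbf 1^\top\gamma)\ge c\mu\lambda s-Cb,\qquad\varsigma_0\,\omega(S_2)(1-\mathbf 1^\top\gamma)\le Cb+o(\mu\lambda s).$$
Since $0<\omega(S_1)\le C\omega(S_2)$, these imply $b\ge c\mu\lambda s$. Now apply (21). ∎

## Appendix E. Proofs of Theorem 1 and Corollary 1

Apply Lemma 3 with $s-1$ in place of $s$. It gives a set $S$ with $|S|\le s-1$ and an index $j$ such that
$$\mathbf E|\delta_j(S)|\ge b_0:=c\lambda s/\sqrt n.$$
Since $b_0/\lambda\to\infty$, (11) shows that $S\ne\emptyset$.

Let $\Omega=\{|F|\le c_0N\}$. If $g\in\Omega$ and $\delta''$ is feasible in (4), then $\delta''-\delta$ can be negative only on $F$. By (9), the solution of (4) is unique on $\Omega$, and it is $C$-Lipschitz in $g$ there.

Extend $\delta_j$ from $\Omega$ to a $C$-Lipschitz function on $\mathbb R^n$. By (11) and (12), the extension differs from $\delta_j$ by $o(1)$ in $L^1$. Its variance is bounded and $b_0\to\infty$. So one of two cases occurs: $\delta_j\le-b_0/2$ with high probability, or $\delta_j\ge b_0/2$ with high probability. We work on the corresponding event, intersected with $\Omega$ and $\{\Lambda\le C\lambda\}$.

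*Part (a).* Suppose that $\beta_{\min}\ge b_*$ and $\|\hat\beta-\beta^*\|_\infty<b_*$. Then $\hat\theta_S\succ0$, so $\hat\theta-\theta^*$ solves (4) and equals $\delta$. Hence $|\hat\beta_j-\beta_j^*|\ge\sigma b_0/(2L\sqrt n)$. This is a contradiction if the constant in $b_*$ is small enough.

*Part (b), negative case.* Here $j\in S$. Put $\theta_j^*=b_0/4$. Give the other coordinates in $S$ the value $C'\lambda\sqrt s$, with $C'$ large. By (11), their estimates are positive. If also $\hat\theta_j>0$, then $\hat\theta-\theta^*=\delta$, which forces $\hat\theta_j<0$. So $\hat\theta_j=0$ and thresholding fails.

*Part (b), positive case.* Let $\theta^0$ equal $C'\lambda\sqrt s$ on $S\setminus\{j\}$ and vanish elsewhere. Then $\hat\theta^0=\theta^0+\delta$ is an NNLS solution for the target $\theta^0$, and it is supported on $F$.

Since $\mathbf E|F|=o(p)$, there is $l\notin S\cup\{j\}$ with $\mathbf P(l\in F)=o(1)$. Form $\theta^*$ from $\theta^0$ by setting its $l$-th entry to $c'b_0$. Projection onto a convex set is $1$-Lipschitz. So (9) gives
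$$\|\hat\theta-\hat\theta^0\|_2\le Cc'b_0\le b_0/8$$
for small $c'$. With high probability, $\hat\theta_l\le b_0/8$ and $\hat\theta_j\ge 3b_0/8$. Decreasing $c'$ in terms of $L$ makes $\hat\beta_l<\hat\beta_j$ as well. The index $l$ belongs to the support and $j$ does not, so thresholding fails.

In both cases $\beta_{\min}\ge b_*$ if the constant in $b_*$ is small enough. ∎

*Corollary 1.* By (9), $\tau^2(S)\ge c/s$. Then (3) implies (2) for large $n$.

For a target as in part (a), we claim that $\hat\beta$ has at most $N$ non-zero entries with high probability. For $l\in\hat F\setminus S$, the optimality conditions give $\langle A_l,Ad\rangle=\langle A_l,g\rangle$ with $d=\hat\theta-\theta^*$. Equivalently, $z_l-(Gd)_l=t$ with $t=\mathbf 1^\top d-g_0$, while $z_l-(Gd)_l\le t$ for every $l$. The divergence of $g\mapsto Ad$ is, almost everywhere, the dimension of the face of $\{A\theta:\theta\succeq0\}$ containing $A\hat\theta$ in its relative interior. That face contains all columns in $\hat F$, so its dimension is at least $\min\{|\hat F|,N\}$. Gaussian integration by parts and (11) give
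$$\mathbf E\min\{|\hat F|,N\}\le\mathbf E\langle g,Ad\rangle\le C\lambda^2s=o(N).$$
This proves the claim, and hence $\phi_{\min}(\hat F)\ge1/L$ with high probability. The right side of (1) is then $O(\sigma\lambda/\sqrt n)=o(b_*)$. ∎

## Appendix F. Proof of Proposition 1

Work on $\{\Lambda\le C\lambda\}$. Put $d=\hat\theta-\theta^*$ and $u_j=A_j^\top g-\sum_{k\ne j}G_{jk}d_k$. By (11), $U=\|u\|_\infty\le C\lambda(1+s\chi)$. The optimality conditions read
$$d_j=\max\{-\theta_j^*,\ (u_j-\mathbf 1^\top d)/G_{jj}\}.$$
If $\mathbf 1^\top d>U$, then $d\preceq0$, which is impossible. If $\mathbf 1^\top d<-U$, then $d\succ0$, which is also impossible. Hence $|\mathbf 1^\top d|\le U$ and $|d_j|\le2U/G_{jj}\le CU$. ∎

## Appendix G. Proof of Theorem 2

**The design.** Let $q$ be the largest power of two with $2(q-1)\le n$. Fix an integer $K>14/\alpha^2$. For a polynomial $P(x)=\sum_{l=1}^Ka_lx^{2l-1}$ over $\mathbb F_q$, let
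$$c_P=\big((-1)^{\operatorname{Tr}P(x)}\big)_{x\in\mathbb F_q\setminus\{0\}}.$$
These are the words of a dual BCH code. We use two classical facts [8].

- If $P\ne P'$, then $|c_P^\top c_{P'}|\le(2K-2)\sqrt q+1$ (the Carlitz–Uchiyama bound).
- If $P$ is uniformly random, any $2K$ entries of $c_P$ are independent uniform signs (the BCH bound).

Draw $p$ polynomials independently. They are distinct with probability tending to one. Call their words $c_1,\dots,c_p$, and put $V_j=c_j/\sqrt{q-1}$ and $\Gamma=V^\top V$.

Let $X_j$ be the $0/1$ vector $\frac12(\mathbf 1+c_j,\mathbf 1-c_j)$, padded with zeros and scaled to norm $\sqrt n$. Let $w$ be the normalized indicator of the first $2(q-1)$ rows. Then $h_j=1/\sqrt2$ and $X^\top\Pi X/n=\Gamma/2$. In particular $\chi\le C/\sqrt n$. It remains to show that
$$\vartheta:=\max_{|J|\le N}\|\Gamma_{JJ}-I\|=o(1),$$
where $\|\cdot\|$ is the operator norm. We use a halving argument of the kind developed in [4] for heavy-tailed columns.

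**Sparse eigenvalues.** Put $\kappa=n^{-1/2+\alpha/4}$. For a fixed unit vector $x$, the $2K$-th moment of $\langle c_j,x\rangle$ is at most $(2K)^K$. So for large $n$,
$$\mathbf P(|\langle V_j,x\rangle|>\kappa)\le Cn^{-\alpha K/2}\le p^{-7}.$$

Let $\ell=\lceil\log_2N\rceil+1$. For every set $I$ of size $k\le N$, choose a $1/(2\ell)$-net of the unit sphere of $\mathbb R^I$ with at most $p^k$ points. Given a net point $x$, call $j\notin I$ exceptional if $|\langle V_j,V_Ix\rangle|>\kappa\|V_Ix\|_2$. Conditionally on $V_I$, the probability of more than $k/2$ exceptional indices is at most $p^{-3k}$. By a union bound, with probability tending to one this happens for no pair $(I,x)$.

Let $\Delta(k)$ be the maximum of $\|\Gamma_{JI}\|$ over disjoint $I,J$ with $|I|\le k$ and $|J|\le N$, and put $\Delta(0)=0$. Separate the exceptional rows and transpose their block. This gives
$$\Delta(k)\le\Big(1-\frac1{2\ell}\Big)^{-1}\Big(\kappa\sqrt{N(1+\vartheta)}+\Delta(\lfloor k/2\rfloor)\Big).$$
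After $\ell$ iterations, $\Delta(N)\le2\ell\kappa\sqrt{N(1+\vartheta)}$.

If $I$ is a uniformly random subset of $J$, then $x^\top(\Gamma_{JJ}-I_{|J|})x=4\,\mathbf E\,x_I^\top\Gamma_{I,J\setminus I}\,x_{J\setminus I}$. Hence $\vartheta\le2\Delta(N)$. Since $\ell\kappa\sqrt N\to0$, we get $\vartheta=o(1)$. Proposition 1 gives the remaining claims. ∎

## Appendix H. Proof of Theorem 3

Write $X_j=\sqrt\rho\,\mathbf 1+\sqrt{1-\rho}\,\xi_j$ and take $w=\mathbf 1/\sqrt n$. We divide the columns $A_j$ of Section 2.3 by $\kappa=\sqrt{(1-\rho)/\rho}$ and keep the same letters. Thus
$$A_j=\frac w\kappa+Y_j,\qquad Y_j=\frac{\sqrt\rho\,\Pi\xi_j}{h_j\sqrt n},\qquad\theta_j=\frac{\kappa\sqrt n\,h_j\beta_j}\sigma.$$
Put
$$t_0=\sqrt{2\log(p/s)}\asymp\lambda,\qquad B=st_0^2/\sqrt n,\qquad W=\sqrt n\,(G-I).$$

**Step 1: properties of the design.** Standard sub-Gaussian bounds [14] show that, with probability tending to one, $h_j=\sqrt\rho+O(\lambda/\sqrt n)$ for all $j$, and
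$$\|G_{JJ}-I\|\le C\lambda\sqrt{|J|/n}\qquad(|J|\le2N).\tag{24}$$
So Condition R holds and $|W_{ij}|\le C\lambda$. The level $B$ for $\theta$ corresponds to $(1+o(1))b_n$ for $\beta$.

Let $\mathcal W$ consist of the rows $W_{i\cdot}$ and the vectors $(W_{i\cdot}-W_{l\cdot})/\sqrt2$ with $i\ne l$. For $\psi\in\mathcal W$ and $j\notin\{i,l\}$ we have $\psi_j=\langle x,\xi_j\rangle+o(1)$, where $x=\xi_i/\sqrt n$ or $x=(\xi_i-\xi_l)/\sqrt{2n}$. Uniformly, $\|x\|_2=1+o(1)$ and $\|x\|_\infty\le C\lambda/\sqrt n$.

Given $x$, the variables $\langle x,\xi_j\rangle$ are i.i.d. Their cumulant generating function at any argument $u=O(\lambda)$ is $(1+o(1))u^2/2$. By the Gärtner–Ellis theorem, each of their tails beyond $at_0$ has probability $(s/p)^{a^2+o(1)}$, for fixed $a>0$. Binomial tail bounds and a union bound give the following for all $\psi\in\mathcal W$, with probability tending to one:

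- (i) For fixed $a\in(0,1)$, at least $s+2$ entries of $\psi$ exceed $at_0$.
- (ii) For fixed $a>0$, at most $pn^{-c(a)}$ entries exceed $at_0$ in absolute value.
- (iii) Every set $S$ with $|S|\le s$ has $\|\psi_S\|_1\le(1+o(1))st_0$.

For (iii), note that only $o(s)$ entries exceed $at_0$ in absolute value when $a>1$. Fix such a design and an $s$-sparse target. The symbols $o_P$ and $O_P$ now refer to the noise and are uniform in the target.

**Step 2: the threshold.** Put $d=\hat\theta-\theta^*$, $e=Wd/\sqrt n$ and $t=\kappa^{-2}\mathbf 1^\top d-g_0/\kappa$. The optimality conditions are
$$d_j=\max\{-\theta_j^*,\ z_j-t-e_j\}.\tag{25}$$
By (11), with high probability $\|d\|_1\le C\lambda s$ and $\|d\|_2+|\mathbf 1^\top d|\le C\lambda\sqrt s$.

Cut $d$ into sorted blocks of size $s$ and use (24). This gives $\|e_J\|_1\le C\lambda^2s\sqrt{s/n}=o(s)$ for $|J|\le s$. Consequently $\sum_j(|e_j|-1)_+=o(s)$, and $\|e_J\|_1=o(N)$ for $|J|=N$.

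Average $d_j\ge z_j-t-e_j$ over the $N$ group maximizers of Appendix B. The average of the group maxima is $C/\sqrt N$-Lipschitz. With (7), we get
$$t\ge(1-o_P(1))\,t_0.\tag{26}$$
Equation (25) also implies
$$\sum_{j\in S}\big|d_j+\min\{\theta_j^*,t\}\big|\le\|z_S\|_1+\|e_S\|_1=O_P(s),\tag{27}$$
$$0\le d_j\le(z_j-t+1)_++(|e_j|-1)_+\qquad(j\notin S).\tag{28}$$

**Step 3: false positives are negligible.** Fix $\eta'>0$ and let $R_\psi=\{j:|\psi_j|>\eta't_0\}$. By (ii), there is a fixed $a<1$ such that $\mathbf E\sum_{j\in R_\psi}(z_j-at_0)_+^2\le sn^{-c}$. The variable
$$\max_{J\subseteq R_\psi,\ |J|\le s}\ \|(z_J-at_0\mathbf 1)_+\|_2$$
is $C$-Lipschitz. By concentration it is $o_P(\sqrt s)$ simultaneously for all $\psi\in\mathcal W$.

By (26), $t-1\ge at_0+1$ with high probability. So fewer than $s$ indices in $R_\psi$ have $z_j>t-1$, and (28) gives $\|d_{R_\psi\setminus S}\|_1=o_P(s)$. The remaining indices outside $S$ contribute at most $C\eta'\lambda^2s$ to $|\psi^\top d|$. Since $\eta'$ is arbitrary, (27) yields
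$$\psi^\top d=-\sum_{j\in S}\psi_j\min\{\theta_j^*,t\}+o_P(\lambda^2s)\qquad\text{uniformly in }\psi\in\mathcal W.\tag{29}$$

**Step 4: upper bounds.** If $t\le(1+\eta')t_0$, then (29) and (iii) give $|\psi^\top d|\le(1+\eta'+o_P(1))st_0^2$.

If $t>(1+\eta')t_0$, then (28) and a first-moment bound give $\|d_{S^c}\|_1=o_P(s)$. Since $|\mathbf 1^\top d|=o_P(s)$, (27) then gives $\|d\|_1=O_P(s)$. Hence $\|e\|_\infty=o_P(B)$. Moreover, if $t>\|z\|_\infty+\|e\|_\infty$, then $d\preceq0$ by (25), and so $t\le|g_0|/\kappa$.

In both cases $t=o_P(B)$. Therefore, uniformly in the indices,
$$\hat\theta_j=\big(\theta_j^*-e_j+o_P(B)\big)_+,\qquad|e_j|\le(1+o_P(1))B,\qquad|e_i-e_l|\le(\sqrt2+o_P(1))B.\tag{30}$$
This proves the upper bound in (a).

If $\beta_{\min}\ge(1+\eta)\sqrt2\,b_n$, then (30) gives $\hat\theta_i\ge\hat\theta_l+cB$ for all $i\in S$ and $l\notin S$. Since $\hat\theta_l=O_P(B)$, this gap survives the factors $1+o(1)$ between $\theta$ and $\beta$. So thresholding succeeds.

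**Step 5: lower bounds.** Fix $a<1$ close to one. Given $\psi\in\mathcal W$, let $S$ consist of the index $1$ and $s-1$ indices $j\ge3$ with $\psi_j\ge at_0$. These exist by (i). If all non-zero entries of $\theta^*$ are at least $t_0$, then (26) and (29) give
$$\psi^\top d\le-(a-o_P(1))\,st_0^2.$$

For $\psi=W_{1\cdot}$, this means $e_1\le-(a-o_P(1))B$. With (30), it proves the lower bound in (a).

For $\psi=(W_{2\cdot}-W_{1\cdot})/\sqrt2$, it means $e_1-e_2\ge(a-o_P(1))\sqrt2\,B$. Let all non-zero entries of $\beta^*$ equal $(1-\eta)\sqrt2\,b_n$, and take $a>1-\eta$. By (30), with high probability either $\hat\theta_1=0$ or $\hat\theta_1\le\hat\theta_2-cB$. Since $1\in S$ and $2\notin S$, thresholding fails. ∎
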